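# A Globally and Finitely Convergent Algorithm for Strictly Convex Quadratic Programs with Simple Bounds, with a Rate Set by the Block Structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic algorithm for minimizing a convex quadratic function of $n$ variables subject to finite bounds. An iteration uses at most three Cholesky factorizations with the structure of the Hessian, and no nondegeneracy assumption is made. Suppose the Hessian is bordered block diagonal, with a border of size $n_0$ and blocks of size at most $n_1$. Then $O(\sqrt{n_0n_1}\,\log^6 n\,\log(n/\epsilon))$ iterations reduce the error in the objective to $\epsilon$ times the size of the data. The best earlier bounds known to us on the number of successive Newton steps are, up to logarithms, $\sqrt n$ and $n_0\sqrt{n_1}$. The result extends to any fixed number of nested borders and, through a dual formulation, to sums of a block diagonal and a low rank semidefinite matrix. For every positive definite Hessian the algorithm stops at the exact solution. All results assume exact real arithmetic, and the improvement is in iterations, not in total operations.

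**Keywords:** quadratic programming, simple bounds, interior point methods, bordered block diagonal matrices, degeneracy, stochastic programming

## 1 Introduction

This paper concerns the number of Newton steps needed to solve

$$\begin{array}{c}\min\ q(x)=\frac12x^TAx+b^Tx\\ -1\le x\le 1,\end{array}\tag{1}$$

where $A$ is a symmetric positive semidefinite matrix of order $n\ge2$. Any finite bounds can be put in this form without changing the sparsity of $A$. For positive definite $A$, Coleman and Hulbert [2] gave an algorithm that factors one matrix with the structure of $A$ per iteration. They proved global and superlinear convergence under a nondegeneracy assumption. They gave no bound on the number of iterations, and they observed slow convergence on some nearly degenerate problems.

Other work on this problem follows two lines. The first concerns asymptotic behavior. Coleman and Li [3] obtain quadratic convergence, and Heinkenschloss, Ulbrich, and Ulbrich [9] and Nghia, Vo, and Vu [17] obtain it without strict complementarity. Li and Swetits [14] and Madsen, Nielsen, and Pınar [15] give finite methods based on piecewise quadratic functions.

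The second line bounds the number of iterations. Path following needs $O(\sqrt n)$ Newton steps per digit of accuracy [12, 16], and Vladu [20] lowers the exponent to $1/3$ for M-matrices. For linear programs, Lee and Sidford [13] replace $n$ by the rank of the constraint matrix, up to logarithms. The algorithms of [5, 6, 8] exploit sparsity to make steps very cheap, but still take about $\sqrt n$ of them. Jiang, Kyng, and Zöcklein [11] need only logarithmically many factorizations for a linear program, but follow each with polynomially many dependent coordinate steps.

Many large problems consist of a great number of blocks of size at most $n_1$, coupled through $n_0$ common variables. Here the dimension, and in general the rank, grow with the number of blocks, as do the bounds for barrier decomposition [21]. This growth can be avoided by applying a cutting plane method [18] to the common variables and path following to all blocks in parallel. That takes about $n_0\sqrt{n_1}$ successive steps, times a product of two logarithms of the accuracy. Multidimensional search gives exact parallel algorithms for linear programs of this shape, but their power of $\log n$ is exponential in the structural parameters [4].

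We show that about $\sqrt{n_0n_1}$ steps per digit suffice. When $n_0=n_1=n^{1/3}$, for example, this is $n^{1/3}$, while both earlier bounds are $n^{1/2}$. More generally, suppose the blocks are themselves bordered, giving a tree with $h$ levels. Let $P$ be the largest product of the border and block sizes along a path from the root. Our error bound is halved every

$$O\Big(\sqrt P\,\big(6400\sqrt h\,\log^2(30n)\big)^{h+1}\Big)$$

iterations, whatever the entries of $A$ and $b$. If $A$ is positive definite, the algorithm finds the exact solution, and near degeneracy affects the iteration count only through a logarithm.

The tree is part of the input. Every matrix has the trivial tree, with $h=1$ and $P=n$, so the convergence theorems cover every problem treated in [2]. The iteration bound is an improvement only when $h$ is small and $P$ is well below $n$. It gives nothing new for band matrices or meshes, and we do not improve the total operation counts of [5, 6, 8, 11].

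The remainder of this section sets up the problem and the notation. Section 2 develops the algorithm. Section 3 establishes its global rate and Section 4 its finite termination. Section 5 treats several common structures, and Section 6 lists some open questions.

### 1.1 A related problem

We treat two formulations of (1) together. Both have the form

$$\begin{array}{c}\min\ \frac12\xi^TB\xi+\bar b^T\xi\\ s=\bar s+C\xi\ge0,\end{array}\tag{2}$$

where $C$ has $2n$ rows, $B$ is positive semidefinite, and $B+C^TC$ is positive definite. Call $(s,z)$ an *interior pair* if $s>0$, $z>0$, and, for some $\xi$,

$$s=\bar s+C\xi,\qquad C^Tz=B\xi+\bar b .$$

**Formulation I** is (1) itself. Here $\xi=x$, $B=A$, $\bar b=b$, $\bar s=\mathbf 1$, and $C^T=(I,\,-I)$.

**Formulation II** assumes a given factorization $A=G^TG$, where $G$ has no zero row. It expresses the problem $\min_u \frac12\|u\|_2^2+\|G^Tu+b\|_1$. For nonsingular $G$, this is the piecewise quadratic problem of [2] after a change of variables. We take

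$$\xi=\begin{pmatrix}\gamma\\u\end{pmatrix},\quad B=\begin{pmatrix}0&0\\0&I\end{pmatrix},\quad \bar b=\begin{pmatrix}2\cdot\mathbf 1\\0\end{pmatrix},\quad \bar s=\frac12\begin{pmatrix}b\\-b\end{pmatrix},\quad C=\begin{pmatrix}I&\frac12G^T\\ I&-\frac12G^T\end{pmatrix}.$$

In an interior pair of II, $z=(\mathbf 1+x,\mathbf 1-x)$ for some $x$, $u=Gx$, and the two halves of $s$ differ by $Ax+b$. Hence $(z,s)$ is an interior pair of I. In either formulation, then, an interior pair determines a feasible $x$. If $x^*$ solves (1), then

$$q(x)-q(x^*)\le s^Tz.\tag{3}$$

Indeed, in Formulation I the left side is at most $\nabla q(x)^T(x-x^*)=z^T(s-s^*)$, where $s^*\ge0$ is the slack at $x^*$.

Any two interior pairs satisfy $(s-s')^T(z-z')=(\xi-\xi')^TB(\xi-\xi')\ge0$. This gives the standard inequality (compare [19])

$$s^Tz'+s'^Tz\le s^Tz+s'^Tz'.\tag{4}$$

### 1.2 Some notation and definitions

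Products, quotients, powers, and logarithms of vectors are componentwise, and logarithms are natural. We write $D_y=\mathrm{diag}(y)$. For a matrix $Y$, $Y_j$ is its $j$th column, $Y[I]$ is the submatrix with rows $I$, and $Y[I,S]$ is the submatrix with rows $I$ and columns $S$. We measure the data by $M=\mathrm{tr}A+\|b\|_\infty$ and assume $M>0$.

A *tree partition* of an index set is a rooted tree whose nodes $t$ carry disjoint sets $S_t$ covering the index set. Only the root may carry an empty set. We write $a\succ t$ if $a$ is a proper ancestor of $t$. A set of indices is a *chain* if their nodes lie on one path from the root. We assume the following structure.

- In Formulation I, we are given a tree partition of the variables such that $\{i,j\}$ is a chain whenever $A_{ij}\ne0$.
- In Formulation II, we are given a tree partition of the rows of $G$ such that the support of each column is a chain. We add a node $\{\gamma_i\}$ as a child of the deepest node met by column $i$, or of the root if that column is zero.

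In both cases we now have a tree partition of the components of $\xi$. Let $h$ be the largest number of nodes on a path from its root, and set

$$\tau_t=\max(1,|S_t|),\qquad P=\max_{\text{paths}}\ \prod_{t\text{ on the path}}\tau_t .$$

We order the components of $\xi$ so that descendants precede ancestors, with $\gamma$ first in Formulation II.

Finally, we add one leaf for each row of $C$. Rows $i$ and $n+i$ become children of the node containing $x_i$ in Formulation I, or $\gamma_i$ in Formulation II. These *row nodes* carry no variables and do not count toward $h$. Let $I_t$ be the set of rows in the subtree of $t$. Every $I_t$ is nonempty, and for $j\in S_t$ the column $C_j$ vanishes outside $I_t$.

We use the constants

$$\theta=\frac1{40\log(30n)},\quad \alpha=20\theta,\quad \beta=\frac{\theta^2}h,\quad \delta=\frac\theta8,\quad K=\frac{4}{\theta\sqrt\beta},\quad \eta=\frac{\theta^2}{16K^h\sqrt P}.\tag{5}$$

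Note that $\theta<0.01$, $K=6400\sqrt h\log^2(30n)$, and $1/\eta\le4K^{h+1}\sqrt P$.

## 2 The algorithm

For an interior pair, put $v=\sqrt{sz}$ and $d=\sqrt{z/s}$. For any vector $g>0$, put

$$H(g)=B+C^TD_g^2C .$$

In Formulation I, this is $A$ plus a positive diagonal matrix. To change $\log v$ by $p$ to first order, we take the Newton step

$$H(d)\,\Delta\xi=2C^T(zp),\qquad \sigma=\frac{C\Delta\xi}{s},\qquad \zeta=2p-\sigma,\tag{6}$$

and set $s^+=s(\mathbf 1+\sigma)$ and $z^+=z(\mathbf 1+\zeta)$. Since $C^T(z\zeta)=B\Delta\xi$, the new pair satisfies the linear equations of an interior pair.

Ordinary path following keeps $v$ close to a multiple of $\mathbf 1$. Its steps must be short because a small change in all components of $v$ can cause a large change in a few components of $d$. The remedy, due to Vaidya [18] and Lee and Sidford [13], is to give more weight to the sensitive constraints. We use it in the primal-dual form of van den Brand, Lee, Sidford, and Song [1]. Those papers use the leverage scores of the whole constraint matrix. We split each score among the nodes of the tree and scale each part separately.

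Let $H(g)=R^TR$ be the Cholesky factorization, with $R$ upper triangular, and define

$$U=D_gCR^{-1}.$$

**Lemma 2.1** *We have $\|U\|_2\le1$. If $j\in S_t$, then $U_j$ vanishes outside $I_t$.*

**Proof:** The first claim follows from $U^TU=I-R^{-T}BR^{-1}$. For $i<j$,
$$R_{ii}R_{ij}=H_{ij}-\sum_{l<i}R_{li}R_{lj}.$$
If $\{i,j\}$ is not a chain, then $H_{ij}=0$ and the subtrees at the nodes of $i$ and $j$ are disjoint. By induction on $i$, $R_{ij}\neq0$ only if $i$ lies in the subtree at the node of $j$. Matrices with this pattern form an algebra, so $R^{-1}$ has the same pattern. Thus $U_j$ is a combination of columns of $D_gC$ from the subtree of $t$, all of which vanish outside $I_t$. ■

Working down from the root, define

$$\omega_t=|I_t|+\sum_{a\succ t}\lambda_a\|U[I_t,S_a]\|_F^2,\qquad \lambda_t=\frac{\beta\,\omega_t}{\tau_t}.\tag{7}$$

The number $\lambda_t$ is not needed at row nodes. The *weight* $w_i(g)$ is the value of $\omega$ at row node $i$.

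**Lemma 2.2** *We have $w\ge\mathbf 1$ and $\omega_t\le\sum_{i\in I_t}w_i\le2\omega_t$ for every node $t$. In particular, $\sum_iw_i\le4n$. If $a\succ t$, then*

$$\|U[I_t,S_a]\|_2^2\le\frac{\tau_a\,\omega_t}{\beta\,\omega_a}.\tag{8}$$

**Proof:** The bounds $w\ge\mathbf 1$ and (8) are immediate from (7). If $t$ is not a row node, the values of $\omega$ at its children sum to $\omega_t+\lambda_t\|U[I_t,S_t]\|_F^2$. The columns of $U$ have norm at most one, so this sum lies between $\omega_t$ and $(1+\beta)\omega_t$. Now use $(1+\beta)^h\le2$ and the fact that $\omega=2n$ at the root. ■

We would like to keep $v$ near $\nu\sqrt{w(d)}$ while decreasing the scalar $\nu$. However, a change in $v$ changes $d$, which moves the target. In Section 3 we show that each of these two effects has gain at most $1+O(\theta)$ in a suitable norm. To obtain a contraction, we evaluate the weights at a second vector $g$ that follows only the fraction $1-\alpha$ of each change in $\log d$. A slow drift toward $d$ keeps $g$ within a factor of two of it. This device takes the place of the perturbed exponents in [1, 13].

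Figure 1 states the algorithm.

> choose $\nu$, $g$, and $(s,z)$ as in Section 2.1
>
> **repeat**
>
> $\qquad v=\sqrt{sz}$, $\quad d=\sqrt{z/s}$
>
> $\qquad$ factor $H(g)$ and compute $w(g)$ from (7)
>
> $\qquad p=\log\big(\nu\sqrt{w(g)}/v\big)$
>
> $\qquad$ factor $H(d)$ and compute $\sigma$ and $\zeta$ from (6)
>
> $\qquad s=s(\mathbf 1+\sigma)$, $\quad z=z(\mathbf 1+\zeta)$, $\quad d^+=\sqrt{z/s}$
>
> $\qquad g=g\,(d^+/d)^{1-\alpha}\,(d/g)^{\eta}$
>
> $\qquad \nu=e^{-\eta}\nu$
>
> $\qquad$ if $A$ is positive definite, try the finishing step of Section 4

Figure 1: A weighted path following algorithm

### 2.1 Implementation details

We first give the starting point. Let $\bar U$ have the entry $1/\sqrt2$ in rows $i$ and $n+i$ of the column for $x_i$ (in I) or $\gamma_i$ (in II), and zeros elsewhere. Let $\bar\omega$ and $\bar w$ be given by (7) with $\bar U$ in place of $U$. Since $\bar U$ has the properties in Lemma 2.1, Lemma 2.2 applies to them. Set

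$$\nu_0^2=n\,\mathrm{tr}A+\|b\|_\infty/\eta,\qquad g^0=\begin{cases}\nu_0\sqrt{\bar w}&\text{in I,}\\ (\nu_0\sqrt{\bar w})^{-1}&\text{in II,}\end{cases}\qquad y^0=\nu_0^2\,w(g^0)+\frac12\begin{pmatrix}b\\-b\end{pmatrix}.\tag{9}$$

We take $(s^0,z^0)=(\mathbf 1,y^0)$ in I and $(s^0,z^0)=(y^0,\mathbf 1)$ in II. Both correspond to $x=0$.

In Formulation I, the weights can be computed within the sparsity structure of $R$. Let $F$ be the sum of the squares of the structural row counts of $R$, so that a factorization costs $O(F)$ operations. Rows $i$ and $n+i$ of $U$ are known multiples of row $i$ of $R^{-1}$. For (7) it therefore suffices to find, for each depth, the diagonal of $X=R^{-1}ER^{-T}$. Here $E$ is the diagonal projection on the variables at that depth.

Since $RX=ER^{-T}$ is lower triangular,

$$R_{ii}X_{ij}=\frac{E_{ij}}{R_{ii}}-\sum_{l>i}R_{il}X_{lj}\qquad(j\ge i).$$

As in Erisman and Tinney [7], we evaluate this for $i=n,\dots,1$, only at positions in the structure of $R$, and with the diagonal entry last. If $(i,l)$ and $(i,j)$ are in that structure, so is $(l,j)$ or $(j,l)$. Hence every entry needed is available, and the cost is $O(F)$ per depth. A whole iteration costs $O(hF)$ operations, counting square roots, logarithms, and exponentials as single operations.

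In Formulation II, $A$ need not be formed except in the finishing step. Each row of $U$ comes from a triangular system on a single chain.

## 3 Global Convergence

We show that the iterates stay close to their targets in a norm with one term for each node. This norm extends the two-term norm of [13]. Put $c_t=1$ at row nodes, and at every other node put

$$c_t=K\sqrt{\tau_t}\ \max\{c_{t'}: t'\text{ a child of }t\}.$$

Then $1\le c_t\le K^h\sqrt P$. Given $g$, for a matrix or vector $Y$ with $2n$ rows and a vector $y\in\mathbb R^{2n}$, define

$$\|Y\|_*=\max_t\frac{c_t\,\|Y[I_t]\|_F}{\sqrt{\omega_t}},\qquad \|y\|_g=\big\|\sqrt{w(g)}\,y\big\|_* .$$

The maximum includes the row nodes. Both norms are monotone in the absolute values of the entries. By Lemma 2.2 and (5),

$$\|y\|_\infty\le\|y\|_g\le2K^h\sqrt P\,\|y\|_\infty=\frac{\theta\delta}{\eta}\|y\|_\infty.\tag{10}$$

The first lemma shows that the ancestors of a node have little effect on its subtree.

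**Lemma 3.1** *Suppose the columns of $Y'$ and $Y$ are related by*
$$Y'_j=\Big(I-\sum_l\mu_{lj}U_lU_l^T\Big)Y_j,\qquad 0\le\mu_{lj}\le2 .$$
*Then for every node $t$ there is a matrix $E_t$ such that*
$$\|Y'[I_t]-E_t\|_F\le\|Y[I_t]\|_F,\qquad \frac{c_t\|E_t\|_F}{\sqrt{\omega_t}}\le\theta\|Y\|_* .$$
*In particular, $\|Y'\|_*\le(1+\theta)\|Y\|_*$.*

**Proof:** Split the sum according to the node of $l$. If this node is neither in the subtree of $t$ nor an ancestor of $t$, then $U_l$ vanishes on $I_t$.

If the node is in the subtree of $t$, then $U_l$ vanishes outside $I_t$. These terms, together with the identity, act on $Y_j[I_t]$ as a symmetric matrix. Its eigenvalues lie in $[-1,1]$ because $UU^T\preceq I$.

Let $E_t$ be the contribution of the proper ancestors. The first inequality follows. By Lemma 2.1 and (8),

$$\frac{c_t\|E_t\|_F}{\sqrt{\omega_t}}\le\frac{c_t}{\sqrt{\omega_t}}\sum_{a\succ t}2\|U[I_t,S_a]\|_2\,\|Y[I_a]\|_F\le\|Y\|_*\sum_{a\succ t}2\sqrt{\frac{\tau_a}\beta}\,\frac{c_t}{c_a}.$$

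If $a$ is $\ell$ levels above $t$, then $c_a\ge K^\ell\sqrt{\tau_a}\,c_t$, so its term is at most $(\theta/2)K^{1-\ell}$. The terms sum to at most $\theta$. ■

Next we bound the response of the weights to a change in $g$.

**Lemma 3.2** *Let $\log g$ move with velocity $r$, and let $\phi_t$ be the resulting derivative of $\log\sqrt{\omega_t}$. Let $\phi\in\mathbb R^{2n}$ collect these derivatives at the row nodes. Then*
$$\max_t|\phi_t|\le(1+4\theta)\|r\|_g,\qquad \|\phi\|_g\le(1+4\theta)\|r\|_g .$$

**Proof:** Denote derivatives by dots. The matrix $N=\dot RR^{-1}$ is upper triangular. Differentiating $H(g)=R^TR$ gives $N+N^T=2U^TD_rU$. Since $\dot U=D_rU-UN$, we obtain

$$\dot U_j=\Big(I-U_jU_j^T-2\sum_{l<j}U_lU_l^T\Big)D_rU_j.\tag{11}$$

Define $Z$ by $Z_j=\sqrt{\lambda_a}\,U_j$ for $j\in S_a$. Row $i$ of $Z$ has squared norm $w_i-1$, so $\|D_rZ\|_*\le\|r\|_g$. Also $\omega_t=|I_t|+\sum_{a\succ t}\|Z[I_t,S_a]\|_F^2$. Differentiating this and using the Cauchy-Schwarz inequality gives

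$$|\phi_t|\sqrt{\omega_t}\le\|\dot Z[I_t]\|_F.\tag{12}$$

Hence $|\phi_t|\le\|\dot Z\|_*/c_t$. Applying (12) to the row nodes also gives $\|\phi\|_g\le\|\dot Z\|_*$. It remains to bound $\|\dot Z\|_*$.

Write $\dot Z=Z'+Z''$, where $Z'_j=\sqrt{\lambda_a}\,\dot U_j$ and $Z''_j=\phi_aZ_j$ for $j\in S_a$. By (11) and Lemma 3.1, applied to $Y=D_rZ$,
$$\|Z'\|_*\le(1+\theta)\|r\|_g .$$

Now fix $t$, and consider $\|Z''[I_t]\|_F^2$. By (12), the nodes $a$ that carry variables and lie in the subtree of $t$ contribute at most

$$\sum_a\phi_a^2\lambda_a\tau_a=\beta\sum_a\phi_a^2\omega_a\le\beta\sum_a\|\dot Z[I_a]\|_F^2\le\theta^2\|\dot Z[I_t]\|_F^2 .$$

The last step holds because each row lies below at most $h$ such nodes. Each proper ancestor has $c_a\ge c_t/\theta$, so the ancestors contribute at most

$$\omega_t\max_{a\succ t}\phi_a^2\le\omega_t\,\theta^2\|\dot Z\|_*^2/c_t^2 .$$

Other nodes contribute nothing. Thus $\|Z''\|_*\le2\theta\|\dot Z\|_*$, and

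$$\|\dot Z\|_*\le\frac{1+\theta}{1-2\theta}\|r\|_g\le(1+4\theta)\|r\|_g .\qquad ■$$

**Corollary 3.3** *Let $g^+=ge^{r}$, where $\|r\|_g\le\theta/4$. Then $\|y\|_{g^+}\le e^\theta\|y\|_g$ for all $y$, and*
$$\Big\|\log\sqrt{w(g^+)/w(g)}\Big\|_g\le e^{6\theta}\|r\|_g .$$

**Proof:** Move $\log g$ with velocity $r$ for unit time. As long as every $\log\sqrt{\omega_t}$ is within $\theta/2$ of its initial value, the current norm and $\|\cdot\|_g$ agree within a factor $e^\theta$. During that time, Lemma 3.2 gives $|\phi_t|\le(1+4\theta)e^\theta\theta/4<\theta/2$. The condition therefore persists for the whole interval, which proves the first claim. Throughout the interval, $\|\phi\|_g\le e^{2\theta}(1+4\theta)\|r\|_g$. Integration gives the second claim. ■

The Newton step is computed at $d$, while the norm is defined at $g$. The next lemma shows that a discrepancy of a factor of two costs only $O(\theta)$.

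**Lemma 3.4** *Let $(s,z)$ be an interior pair, and suppose that all components of $\rho=g/d$ lie in $[\frac12,2]$. Let $\sigma$ and $\zeta$ be given by (6), and put $r=(\zeta-\sigma)/2$. Then $\|vr\|_*\le(1+5\theta)\|vp\|_*$.*

**Proof:** Put $f=\rho v\sigma=D_gC\Delta\xi$ and $f'=v\zeta/\rho=z\zeta/g$. Then $C^TD_g(f+f')=H(g)\Delta\xi$. Hence $UU^T(f+f')=f$, that is,

$$f'-f=(I-2UU^T)(f'+f).$$

Fix $t$, and let the vector $E=E_t$ be given by Lemma 3.1. For the moment, restrict all vectors to $I_t$. The inequality $\|f'-f-E\|_2\le\|f'+f\|_2$ says that $(f+E/2)^T(f'-E/2)\ge0$. Dividing the first factor by $\rho$ and multiplying the second by $\rho$ gives

$$\Big(v\sigma+\frac{E}{2\rho}\Big)^T\Big(v\zeta-\frac{\rho E}2\Big)\ge0 .$$

The difference of these two vectors is therefore no longer than their sum. Put $\rho_\pm=(\rho^{-1}\pm\rho)/2$, so that $|\rho_+|\le\frac54$ and $|\rho_-|\le\frac34$. We have shown that

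$$\|2vr-\rho_+E\|_2\le\|2vp+\rho_-E\|_2,$$

and so $\|vr\|_2\le\|vp\|_2+\|E\|_2$ on $I_t$.

Multiplying by $c_t/\sqrt{\omega_t}$ and maximizing over $t$ gives $\|vr\|_*\le\|vp\|_*+\theta\|f+f'\|_*$. Since $f+f'=2\rho_+vp+2\rho_-vr$, it follows that

$$\big(1-\tfrac32\theta\big)\|vr\|_*\le\big(1+\tfrac52\theta\big)\|vp\|_* .$$

As $\theta<0.01$, this implies the claim. ■

Call a state of the algorithm *centered* if $(s,z)$ is an interior pair and $p=\log(\nu\sqrt{w(g)}/v)$ satisfies $\|p\|_g\le\delta$. By (10) and Lemma 2.2, a centered state has

$$v\ge e^{-\delta}\nu\mathbf 1,\qquad s^Tz\le4ne^{2\delta}\nu^2\le5n\nu^2.\tag{13}$$

**Lemma 3.5** *If the current state is centered and $\|\log(g/d)\|_\infty\le\log2$, then the next state is centered.*

**Proof:** We have $v=\nu\sqrt w\,e^{-p}$ and $\|p\|_\infty\le\delta$. Thus Lemma 3.4 gives
$$\|r\|_g\le e^{2\delta}(1+5\theta)\delta\le e^{6\theta}\delta .$$
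Both $\sigma=p-r$ and $\zeta=p+r$ then have $g$-norm at most $2.1\delta$. By (10), their components are at most $2.1\delta$ in magnitude, so the new pair is interior.

Since $|\log(1+y)-y|\le y^2$ for $|y|\le\frac12$, we can write

$$\log(v^+/v)=p+\varepsilon',\qquad \log(d^+/d)=r+\varepsilon'',$$

where $|\varepsilon'|$ and $|\varepsilon''|$ are componentwise at most $(\sigma^2+\zeta^2)/2$. Their $g$-norms are at most $(2.1\delta)^2\le\theta\delta$. In particular, $\|\log(d^+/d)\|_g\le e^{7\theta}\delta$. The update of $g$, together with (10), now gives

$$\|\log(g^+/g)\|_g\le(1-20\theta)e^{7\theta}\delta+\theta\delta\le(1-12\theta)\delta .$$

Hence Corollary 3.3 applies. The new residual is

$$p^+=-\eta\mathbf 1+\log\sqrt{w(g^+)/w(g)}-\varepsilon',$$

and therefore

$$\|p^+\|_{g^+}\le e^\theta\big(\theta+e^{6\theta}(1-12\theta)+\theta\big)\delta\le e^\theta(1-4\theta)\delta\le\delta .\qquad ■$$

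We now check the starting point.

**Lemma 3.6** *The initial state is centered, and $\|\log(g^0/d^0)\|_\infty\le\frac18$.*

**Proof:** The two halves of $g^0$ are equal. Let $\Gamma$ be the diagonal matrix formed from one half. We claim that rows $i$ and $n+i$ of $U$ agree entrywise up to sign, and that

$$\sum_i|U_{ij}^2-\bar U_{ij}^2|\le1/n\qquad\text{for every }j.\tag{14}$$

In Formulation I, $U=CX/\sqrt2$, where $X^{-1}$ is the Cholesky factor of $I+\frac12\Gamma^{-1}A\Gamma^{-1}$. The diagonal entries of this matrix are at most $1+1/(2n)$, by (9). Thus $\|X\|_2\le1$ and $X_{jj}^2\ge1-1/(2n)$, which gives the claim.

In Formulation II, $H(g^0)$ is block diagonal, with blocks $2\Gamma^2$ and $I+\frac12G\Gamma^2G^T$. The columns of $U$ for $\gamma$ equal those of $\bar U$. The other columns consist of the two blocks $\pm\frac12\Gamma G^TR_2^{-1}$, where $R_2$ is the Cholesky factor of the second block of $H(g^0)$. Since $\|R_2^{-1}\|_2\le1$, their total squared norm is at most $\mathrm{tr}A/(2\nu_0^2)\le1/(2n)$. This again gives the claim.

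Let $\kappa=\max_t|\omega_t-\bar\omega_t|$. By (14), each term of the sum in (7) differs from its counterpart for $\bar U$ by at most $\beta(\kappa+\bar\omega_a/n)\le\beta(\kappa+4)$. There are at most $h$ terms, so $\kappa\le\theta^2(\kappa+4)$ and $\kappa<0.001$. All weights are at least one, and hence $\|\log(w(g^0)/\bar w)\|_\infty<0.001$.

By (9), each component of $y^0/(\nu_0^2w(g^0))$ is within $\eta/2$ of one. The two halves of $w(g^0)$ are equal, so the halves of $y^0$ differ by $b$. The initial pair is therefore interior. Since $v^0=\sqrt{y^0}$, we have $\|p^0\|_\infty\le\eta$, and (10) gives $\|p^0\|_{g^0}\le\delta$. Finally,
$$\log(g^0/d^0)=\pm\Big(p^0+\tfrac12\log\big(\bar w/w(g^0)\big)\Big),$$
whose components are less than $\frac18$ in magnitude. ■

It remains to show that $g$ never falls far behind $d$.

**Lemma 3.7** *For every $k\ge0$, the $k$th state is centered and $\|\log(g^k/d^k)\|_\infty\le\log2$.*

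**Proof:** Lemma 3.6 covers $k=0$. Suppose the statement holds for all indices less than $k$. Then the $k$th state is centered by Lemma 3.5. For $j<k$, inequalities (4) and (13) give

$$\frac{d_i^k}{d_i^j}=\frac{z_i^ks_i^j}{v_i^kv_i^j}\le\frac{10n\nu_j^2}{e^{-2\delta}\nu_j\nu_k}\le11n\,e^{\eta(k-j)} .\tag{15}$$

The same bound holds for the reciprocal.

Put $\rho^k=g^k/d^k$. The update of $g$ reads

$$\log\rho^{j+1}=(1-\eta)\log\rho^j-\alpha\log(d^{j+1}/d^j).$$

Define $\pi_0,\dots,\pi_{k-1}\ge0$ by $\pi_0+\dots+\pi_j=(1-\eta)^{k-1-j}$. Solving the recurrence and summing by parts gives

$$\log\rho^k=(1-\eta)^k\log\rho^0-\alpha\sum_{j<k}\pi_j\log(d^k/d^j).$$

Here $\sum_j\pi_j=1$ and $\sum_j\pi_j(k-j)=\sum_{j<k}(1-\eta)^{k-1-j}\le1/\eta$. By (15),

$$\|\log\rho^k\|_\infty\le\tfrac18+\alpha\big(\log(11n)+1\big)\le\tfrac18+\tfrac12<\log2 .\qquad ■$$

We can now state the main result.

**Theorem 3.8** *Let $A$ be positive semidefinite, and let a tree partition with parameters $h$ and $P$ be given as in Section 1.2, in either formulation. Then the iterates $x^k$ are feasible, and for all $k\ge0$,*

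$$q(x^k)-q(x^*)\le5n\,(n+1/\eta)\,M\,e^{-2\eta k},\qquad \frac1\eta\le4\sqrt P\,\big(6400\sqrt h\,\log^2(30n)\big)^{h+1}.\tag{16}$$

*In particular, for fixed $h$ and $0<\epsilon\le1$, we have $q(x^k)-q(x^*)\le\epsilon M$ after*

$$O\big(\sqrt P\,\log^{2h+2}n\,\log(nP/\epsilon)\big)$$

*iterations.*

**Proof:** By Lemma 3.7, (3), and (13), the error is at most $5n\nu_0^2e^{-2\eta k}$. By (9), $\nu_0^2\le(n+1/\eta)M$. ■

## 4 Finite Termination

In this section $A$ is positive definite. We replace superlinear convergence by exact termination, with no nondegeneracy assumption. The finishing step is one step of the primal-dual active set method [10], and the identification argument is standard. The new part is the iteration bound that Theorem 3.8 supplies.

Let $\psi(x)=x-\nabla q(x)$. A point $x$ solves (1) exactly when it is the projection of $\psi(x)$ on the box. Given $x$, let $J=\{i:|\psi(x)_i|\le1\}$, and define $\hat x$ by

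$$\hat x_i=\mathrm{sign}\,\psi(x)_i\quad(i\notin J),\qquad \nabla q(\hat x)_i=0\quad(i\in J).\tag{17}$$

This requires the Cholesky factorization of a principal submatrix of $A$. The algorithm stops if $\hat x$ passes the optimality test, and otherwise discards $\hat x$.

Let $\chi$ be the smallest *nonzero* number among $1$, the distances $1-|x_i^*|$, and the magnitudes $|\nabla q(x^*)_i|$. Exactly degenerate components do not affect $\chi$.

**Lemma 4.1** *If $\|\psi(x)-\psi(x^*)\|_\infty<\chi$, then $\hat x=x^*$.*

**Proof:** By the optimality conditions, each $|\psi(x^*)_i|$ is equal to $1$, at most $1-\chi$, or at least $1+\chi$.

If $i\notin J$, it follows that $|\psi(x^*)_i|\ge1$ and that $\psi(x^*)_i$ has the sign of $\psi(x)_i$. Hence $x_i^*=\mathrm{sign}\,\psi(x)_i$. If $i\in J$, it follows that $|\psi(x^*)_i|\le1$. Hence $x_i^*=\psi(x^*)_i$ and $\nabla q(x^*)_i=0$.

Thus $x^*$ satisfies (17), which has a unique solution. ■

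**Theorem 4.2** *In the setting of Theorem 3.8, let $A$ be positive definite. Whether or not the problem is degenerate, the algorithm stops with $x^*$ after at most*

$$1+\frac1{2\eta}\log\frac{10n\,(n+1/\eta)\,M\,\|A^{-1}\|_2\,(1+\|A\|_2)^2}{\chi^2}$$

*iterations.*

**Proof:** For feasible $x$, we have $\|x-x^*\|_2^2\le2\|A^{-1}\|_2\,(q(x)-q(x^*))$. Also $\|\psi(x)-\psi(x^*)\|_2\le(1+\|A\|_2)\|x-x^*\|_2$. By (16), Lemma 4.1 applies to $x^k$ as soon as $2\eta k$ exceeds the logarithm above. ■

## 5 Some special structures

We begin with the two-level cases announced in the abstract.

**Corollary 5.1** *Let $A$ be positive semidefinite, $1\le n_0,n_1\le n$, and $0<\epsilon\le1$. The algorithm finds a feasible $x$ with $q(x)-q(x^*)\le\epsilon M$ in the following numbers of iterations.*

*(a) $O(\sqrt{n_0n_1}\,\log^6n\,\log(n/\epsilon))$, if deleting a given set of $n_0$ variables leaves $A$ block diagonal, with blocks of order at most $n_1$.*

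*(b) $O(\sqrt{n_0n_1}\,\log^8n\,\log(n/\epsilon))$, if $A$ is given as $G_0^TG_0+\mathrm{diag}(A_1,\dots,A_N)$, where $G_0$ has $n_0$ rows and each $A_j$ is positive semidefinite of order at most $n_1$.*

**Proof:** For (a), use Formulation I, with the deleted variables at the root and one child for each block. Then $h\le2$ and $P\le n_0n_1$.

For (b), write $A_j=G_j^TG_j$, where $G_j$ has at most $n_1$ rows, and stack $G_0,\dots,G_N$ to form $G$. Put the rows of $G_0$ at the root and those of each $G_j$ in a child, omitting zero rows and empty children. Formulation II has $h\le3$ and $P\le n_0n_1$. ■

Equality constraints can be handled approximately by a penalty, since the size of the data enters (16) only as a multiplicative factor.

**Corollary 5.2** *Consider a feasible linear program $\min\{b^Tx: Tx=f,\ -1\le x\le1\}$, where $T$ has no zero row. Suppose we are given a tree partition of the columns of $T$ in which the support of each row is a chain, or a tree partition of the rows in which the support of each column is a chain. Let the number of levels be fixed, and let $P$ be the largest path product. Put $\Theta=2+\|T\|_F+\|f\|_2+\|b\|_1$, and let $0<\epsilon\le1$. Then in*
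$$O\big(\sqrt P\,\log^{O(1)}n\,\log(nP\Theta/\epsilon)\big)$$
*iterations we obtain a point $x$ in the box such that $\|Tx-f\|_2\le\epsilon$ and $b^Tx$ exceeds the optimal value by at most $\epsilon$.*

**Proof:** Let $\mu=2(2\|b\|_1+\epsilon)/\epsilon^2$, and minimize $b^Tx+\frac\mu2\|Tx-f\|_2^2$ over the box to absolute accuracy $\epsilon$. Use Formulation I in the first case, and Formulation II with $G=\sqrt\mu\,T$ in the second. The size of the data is polynomial in $\Theta/\epsilon$, so (16) gives the iteration count.

The value attained is at most the optimal value of the linear program plus $\epsilon$. This bounds $b^Tx$, and it also gives $\frac\mu2\|Tx-f\|_2^2\le2\|b\|_1+\epsilon$. ■

The first case includes multistage stochastic programs with bounded variables, and the second includes block-angular programs. For two stages, with $n_0$ first-stage variables and $n_1$ variables per scenario, $P=n_0n_1$. The number of scenarios then enters the iteration count only through logarithms.

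## 6 Conclusions

In Formulation I, the algorithm retains the main feature of the method of Coleman and Hulbert: every matrix it factors has the sparsity of the Hessian. It converges globally for all convex problems of the form (1) and terminates exactly for strictly convex ones, including degenerate problems. For nested block structures of fixed depth, its rate depends on the block sizes along a single path and only logarithmically on the dimension.

The constants in (5) were chosen to keep the proofs short, and they are far too conservative for computation. We have not tested the algorithm. A practical version would need an adaptive choice of $\eta$.

We do not know whether the product $P$ can be replaced by a polynomial in the sum of the block sizes along a path, with only polynomial dependence on $h$. Such a bound would cover band matrices. It would also be useful to remove $\chi$ from Theorem 4.2 while keeping a polynomial dependence on $P$ and $\log n$.
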